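\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{thm-restate}
\usepackage[hmargin=2.5cm,vmargin=3.2cm]{geometry}

\newcommand{\ICFD}{\ensuremath{\mathsf{ICFD}}\xspace}
\newcommand{\PROP}{\ensuremath{\mathsf{PROP}}\xspace}
\newcommand{\EF}{\ensuremath{\mathsf{EF}}\xspace}
\newcommand{\EFO}{\ensuremath{\mathsf{EF1}}\xspace}
\newcommand{\EFX}{\ensuremath{\mathsf{EFX}}\xspace}
\newcommand{\vcn}{\mathsf{vcn}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ksum}{$k$-\textsc{SUM}\xspace}
\newcommand{\RBDS}{\textsc{Red-Blue Dominating Set}\xspace}
\newcommand{\NPoly}{\ensuremath{\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

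\title{A Short Proof of the Hardness of\\ Incomplete Connected Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Incomplete Connected Fair Division} (\ICFD), exactly $p$ vertices of a graph must be divided fairly among a set of agents, and every share must be connected. Gahlawat and Zehavi proved that, under each of the fairness notions \EF, \EFO, and \EFX, the problem is W[1]-hard parameterized by $p$ plus the number of agents, even on graphs of vertex cover number at most two.

We give a short proof of this theorem. One construction serves all three notions, and its correctness follows from a counting argument. It gives W[1]-hardness on stars with three agents, for valuations encoded in binary as in the original theorem. With other weights, the same construction gives W[1]-hardness on stars for unary valuations, where the number of agents is a parameter rather than a constant. It also reproves, already on stars, the conditional kernelization lower bound of Gahlawat and Zehavi for these three notions.
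\end{abstract}

\section{Introduction}
When indivisible goods such as rooms or plots of land are shared out, an agent often needs its share to be in one piece. Bouveret et al.~\cite{Bouveret} modeled this by taking the goods to be the vertices of a graph $G$ and requiring every bundle to be connected. Gahlawat and Zehavi~\cite{GZ} introduced the \textit{incomplete} version, \ICFD, in which a prescribed number $p$ of vertices is divided among a set $A$ of agents.

Their main result \cite[Theorems~1 and~2]{GZ} is that \ICFD is W[1]-hard parameterized by $p+|A|$ under envy-freeness (\EF) and under its relaxations \EFO and \EFX, even if the vertex cover number $\vcn$ of $G$ is constant. For \EF they give a short reduction that produces a star. The difficult part concerns \EFO and \EFX. There they build a tree with $\vcn=2$ and show, through three observations and five claims, that a fair allocation has to place each of six special vertices with its intended owner.

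\smallskip
\noindent\textbf{Our Contribution.}
We prove the theorem without determining where the special leaves of the construction go, and we obtain it on stars for all three notions. Table~\ref{T:summary} compares our statements with the earlier ones.

\begin{restatable}{theorem}{Main}\label{th:main}
For $\varphi\in\{\EF,\EFO,\EFX\}$, $\varphi$-\ICFD with valuations encoded in binary is W[1]-hard parameterized by $p$, even when $|A|=3$ and $G$ is a star. The same holds when $|A|=3$ and $G$ is a tree with $\vcn=2$.
\end{restatable}

Since $|A|$ and $\vcn$ are constants here, this contains Theorems~1 and~2 of~\cite{GZ}. As in~\cite{GZ}, the only outside result used is the W[1]-hardness of \ksum.

The idea is as follows. One agent holds the center of a star, and each of $d$ other agents puts a knapsack constraint on that agent's bundle. Under \EFO or \EFX, each of the $d$ agents may disregard one leaf, and different agents may disregard different leaves. We choose $p$ so that the bundle has $k+d$ leaves. Whichever leaves are disregarded, at least $k$ remain, and they satisfy all $d$ constraints at once. Two constraints are enough to express an equation, and hence \ksum.

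The argument is the same for every $d$, and two more theorems follow from it by changing the weights. For \EF, the first is due to Ajaykrishnan and Lokshtanov~\cite{AL}, who mention \EFO and \EFX as directions for further work. We know of no earlier proof for those two notions.

\begin{restatable}{theorem}{Unary}\label{th:unary}
For $\varphi\in\{\EF,\EFO,\EFX\}$, $\varphi$-\ICFD is W[1]-hard parameterized by $p+|A|$, even on stars with valuations encoded in unary.
\end{restatable}

The second is \cite[Theorem~4]{GZ}, with an added restriction to stars. The original proof uses separate constructions for \EF and for \EFO and \EFX. Here $\val$ is the number of distinct values that the agents give to single vertices.

\begin{restatable}{theorem}{NoPoly}\label{th:nopoly}
Unless \NPoly, $\varphi$-\ICFD parameterized by $\vcn+\val+|A|+p$ has no polynomial compression for any $\varphi\in\{\PROP,\EF,\EFO,\EFX\}$. For $\varphi\neq\PROP$, this holds even on stars with $\val\le4$.
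\end{restatable}

We do not revisit the kernels or the color-coding algorithm of~\cite{GZ}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Lower bound} & \textbf{Fairness} & \textbf{Earlier} & \textbf{From Lemma~\ref{L:star}}\\ \hline
W[1]-hard, binary & \EF & stars, $|A|=2$ \cite{GZ} & stars, $|A|=3$\\
 & \EFO, \EFX & $\vcn=2$, $|A|=3$ \cite{GZ} & stars, $|A|=3$\\ \hline
W[1]-hard, unary & \EF & stars \cite{AL} & stars\\
 & \EFO, \EFX & none known to us & stars\\ \hline
No polynomial compression & \EF, \EFO, \EFX & unbounded $\vcn$ \cite{GZ} & stars, $\val\le4$\\ \hline
\end{tabular}
\caption{W[1]-hardness is for the parameter $p+|A|$. The last row is for $\vcn+\val+|A|+p$ and assumes $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$.}
\label{T:summary}
\end{table}

\smallskip
\noindent\textbf{Brief Survey.}
For allocations of the whole graph, Bil\`o et al.~\cite{Bilo} studied relaxations of envy-freeness, and Deligkas et al.~\cite{Deligkas} studied parameterized complexity.

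The parts of our construction have precedents. Bouveret et al.~\cite{Bouveret} proved NP-hardness of complete envy-free division of a star using an agent who values only the center, together with dummy leaves for the other agents. Writing a subset-sum equation as two knapsack constraints with complementary weights is a standard device; see Kulik and Shachnai~\cite{KS}. The closest construction is that of Ajaykrishnan and Lokshtanov~\cite{AL}, who use pairs of agents with complementary valuations on a star to handle \EF. Finally, Gahlawat and Zehavi~\cite{GZ} already use a leaf that is valuable under \EFO and worthless under \EFX, so that it is the one an agent disregards. Their proof has to force this leaf into the large bundle. What we add is one such leaf for each constraint, together with the counting argument that makes the forcing unnecessary.

\section{Preliminaries}
We write $[\ell]=\{1,\dots,\ell\}$. For a numerical function $f$ and a set $X$, we write $f(X)=\sum_{x\in X}f(x)$.

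\smallskip
\noindent\textbf{Incomplete Connected Fair Division.}
We use the model of~\cite{GZ}. An instance $(G,A,\mathcal U,p)$ has a connected graph $G$, a set $A$ of agents, valuations $\mathcal U=\{u_i:V(G)\to\mathbb N_0\}_{i\in A}$, and an integer $p\le|V(G)|$. An \textit{allocation} gives the agents pairwise disjoint nonempty \textit{bundles} $\pi_i\subseteq V(G)$ of total size $p$, each inducing a connected subgraph. Let $\tau_i$ be the set of vertices $v\in\pi_i$ for which $G[\pi_i\setminus\{v\}]$ is connected or empty; this set is nonempty. An allocation is
\begin{itemize}
\item \PROP if $u_i(\pi_i)\ge u_i(V(G))/|A|$ for all $i\in A$;
\item \EF if $u_i(\pi_i)\ge u_i(\pi_j)$ for all $i,j\in A$;
\item \EFO if $u_i(\pi_i)\ge u_i(\pi_j)-\max_{v\in\tau_j}u_i(v)$ for all $i,j\in A$;
\item \EFX if $u_i(\pi_i)\ge u_i(\pi_j)-\min_{v\in\tau_j}u_i(v)$ for all $i,j\in A$.
\end{itemize}
Thus \EF implies \EFX, which implies \EFO. The problem $\varphi$-\ICFD is to decide whether some allocation satisfies $\varphi$.

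\smallskip
\noindent\textbf{Parameterized Complexity.}
We follow the terminology of~\cite{Cygan}. All our reductions run in polynomial time and increase the parameter at most linearly. They therefore transfer both W[1]-hardness and the nonexistence of polynomial compressions.

\section{W[1]-hardness Results}
In \ksum, we are given nonnegative integers $a_1,\dots,a_N,t$ in binary and an integer $k$. The question is whether $\sum_{i\in S}a_i=t$ for some $S\subseteq[N]$ of size $k$. We may assume $2\le k\le N$, since the other cases are trivial.

\begin{proposition}[\cite{DF,ALW}]\label{P:ksum}
\ksum is W[1]-hard parameterized by $k$.
\end{proposition}

\subsection{Knapsack Constraints on a Star}
Let $2\le k\le N$ and $d,C\ge1$ be integers, and let $w_1,\dots,w_d:[N]\to[C]$ be weight functions. Note that all weights are positive. A \textit{packing} is a set $S\subseteq[N]$ with $|S|=k$ and $w_j(S)\le C$ for every $j\in[d]$.

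\medskip
\noindent\textbf{Construction.}
Let $G$ be the star with center $c$ and leaves $v_1,\dots,v_N$, $x_1,\dots,x_d$, $y_1,\dots,y_d$. Let $A=\{0,1,\dots,d\}$ and $p=k+2d+1$. Put $\lambda=C$ if $\varphi=\EFO$, and $\lambda=0$ if $\varphi\in\{\EF,\EFX\}$. The valuations are as follows, where $j$ ranges over $[d]$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
 & c & v_i & x_1,\dots,x_d & y_j & y_\ell\ (\ell\ne j)\\ \hline
u_0 & 1 & 0 & 0 & 0 & 0\\
u_j & 0 & w_j(i) & C & \lambda & 0
\end{array}
\]

\begin{lemma}\label{L:star}
For $\varphi\in\{\EF,\EFO,\EFX\}$, a packing exists if and only if $(G,A,\mathcal U,p)$ has an allocation satisfying $\varphi$.
\end{lemma}
\begin{proof}
Given a packing $S$, let $\pi_0=\{c,y_1,\dots,y_d\}\cup\{v_i\mid i\in S\}$ and $\pi_j=\{x_j\}$ for $j\in[d]$. This allocates $p$ vertices, and agent $0$ envies nobody. Agent $j\in[d]$ values each of $\pi_1,\dots,\pi_d$ at $C$, and values $\pi_0$ at $w_j(S)+\lambda\le C+\lambda$. If $\lambda=0$, the allocation is \EF, and hence \EFX. If $\lambda=C$, it is \EFO, because $y_j\in\tau_0$.

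Conversely, take an allocation satisfying $\varphi$. A bundle that avoids $c$ is a single leaf. As $p>|A|$, some bundle contains $c$, along with $p-d-1=k+d\ge2$ leaves. Deleting $c$ disconnects this bundle, so agent $0$ values it at $1$ after any permitted deletion. Hence it is $\pi_0$. Every agent $j\in[d]$ holds a single leaf, so $u_j(\pi_j)\le C$.

For $j\in[d]$, let $r_j$ maximize $u_j$ over $\tau_0$ if $\varphi=\EFO$, and minimize $u_j$ over $\tau_0$ otherwise. By the choice of $\lambda$, the leaf $y_j$ maximizes, respectively minimizes, $u_j$ over all of $V(G)$. So we may take $r_j=y_j$ whenever $y_j\in\pi_0$. Since $\pi_0$ has $k+d$ leaves, it contains a set $R$ of $k$ leaves that avoids $r_1,\dots,r_d$. Fairness gives
\[
u_j(R)\le u_j(\pi_0\setminus\{r_j\})\le u_j(\pi_j)\le C\qquad\text{for all }j\in[d].
\]
By the choice of the $r_j$, no $y_j$ lies in $R$, so $u_1$ is positive on every vertex of $R$. As $|R|\ge2$ and $u_1(x_\ell)=C$, no $x_\ell$ lies in $R$ either. Therefore $\{i\mid v_i\in R\}$ is a packing.
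\end{proof}

\subsection{Three Agents}
The main theorem is the case $d=2$.

\Main*
\begin{proof}
Given an instance of \ksum, put $b_i=ka_i-t$ and $B=1+\max_i|b_i|$, and let
\[
w_1(i)=B+b_i,\qquad w_2(i)=B-b_i,\qquad C=kB.
\]
The weights lie in $[2B]\subseteq[C]$. If $|S|=k$, then $w_1(S)$ and $w_2(S)$ equal $C\pm k\left(\sum_{i\in S}a_i-t\right)$. So $S$ is a packing exactly when $\sum_{i\in S}a_i=t$. Lemma~\ref{L:star} gives an equivalent instance on a star with $|A|=3$ and $p=k+5$, and Proposition~\ref{P:ksum} yields the first statement.

A star has $\vcn=1$. To make $\vcn$ exactly $2$, attach to $x_1$ a new vertex $z$ that everyone values at $0$, and raise $p$ to $k+6$. In the forward direction of Lemma~\ref{L:star}, add $z$ to $\pi_1$. In the reverse direction, at least $k+5$ vertices of the star are allocated, and a bundle avoiding $c$ still contains at most one of them. So some bundle contains $c$ and at least $k+2$ of its neighbors, and the other bundles are worth at most $C$ to their owners. The rest of the proof applies with $R$ chosen among these neighbors.
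\end{proof}

The next remark is not needed for the theorems. It describes what happens on stars with two agents.

\begin{remark}\label{R:two}
For \EF, two agents with the same valuation $u$ already give hardness, as shown in~\cite{GZ}. We recall their argument. Take a star with center $c$ and leaves $v_1,\dots,v_N,x$, and let $u(v_i)=a_i$, $u(c)=1+\sum_i a_i$, $u(x)=u(c)+t$, and $p=k+2$. One bundle is a single leaf, and the other is $c$ with $k$ leaves. Their values are equal exactly when the single leaf is $x$ and the $k$ leaves sum to $t$.

For \EFO and \EFX, in contrast, two agents on a star can be handled in polynomial time. If $p\le3$, use exhaustive search. Otherwise one agent $j$ holds a single leaf $\ell$, and the other holds the center and $p-2\ge2$ leaves. The holder of the center is always satisfied, since it may disregard $\ell$. For agent $j$, it is best that the $p-2$ leaves be those of least $u_j$-value apart from $\ell$, since this minimizes every entry in the sorted list of their values. It remains to try all pairs $(j,\ell)$.
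\end{remark}

\subsection{Unary Valuations}
\textsc{Vector-Sum} is the variant of \ksum in which $a_1,\dots,a_N,t\in\mathbb N_0^D$.

\begin{proposition}[{\cite[Lemma~4.1]{ALW}}]\label{P:vector}
\textsc{Vector-Sum} is W[1]-hard parameterized by $k+D$, even when all entries are bounded by a fixed polynomial in $N$.
\end{proposition}

\Unary*
\begin{proof}
Take an instance as in Proposition~\ref{P:vector}, with $2\le k\le N$. Put $b_i=ka_i-t\in\mathbb Z^D$, $B=1+\max_i\|b_i\|_\infty$, and $C=kB$. For each coordinate $q\in[D]$, use the two weight functions $i\mapsto B\pm b_i[q]$. As before, a set $S$ of size $k$ is a packing exactly when $\sum_{i\in S}a_i=t$. Lemma~\ref{L:star} gives an equivalent instance on a star with $|A|=2D+1$ and $p=k+4D+1$. All its values are at most $C$, which is polynomial in $N$.
\end{proof}

\section{Incompressibility}
An instance of \RBDS is a bipartite graph $H$ with sides $T$ and $Q$, together with an integer $k$. The question is whether some $S\subseteq Q$ with $|S|\le k$ \textit{dominates} $T$, that is, contains a neighbor of every vertex of $T$.

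\begin{proposition}[\cite{Dom}; see also \cite{Cygan}]\label{P:rbds}
Unless \NPoly, there is no polynomial compression of \RBDS with parameter $|T|+k$.
\end{proposition}

\NoPoly*
\begin{proof}
We reduce from \RBDS. We may assume that $2\le k\le|Q|$ and that $T$ is nonempty and contains no isolated vertex, since the other cases take polynomial time. Supersets of dominating sets dominate, so we may ask for $|S|=k$.

Let $\varphi\ne\PROP$. Index $Q$ by $[N]$ and $T$ by $[d]$. Let $w_j(i)=1$ if $i$ and $j$ are adjacent in $H$, let $w_j(i)=2$ otherwise, and let $C=2k-1$. For $|S|=k$, we have $w_j(S)\le C$ exactly when $S$ contains a neighbor of $j$. So the packings are the dominating sets of size $k$. Lemma~\ref{L:star} gives an equivalent instance on a star with $|A|=|T|+1$, $p=k+2|T|+1$, and all values in $\{0,1,2,2k-1\}$.

For \PROP, we use a one-agent version of the reduction in~\cite{GZ}, which is the usual reduction to \textsc{Steiner Tree}. Add to $H$ a vertex $s$ adjacent to all of $Q$, and let $p=|T|+k+1$. The only agent values each vertex of $T\cup\{s\}$ at $1$ and each vertex of $Q$ at $0$. A proportional bundle must have the form $T\cup\{s\}\cup S$ with $S\subseteq Q$ and $|S|=k$. Such a set is connected exactly when $S$ dominates $T$. Here $\vcn\le|T|+1$ and $\val=2$.

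In both cases the new parameter is $\mathcal O(|T|+k)$, so Proposition~\ref{P:rbds} applies.
\end{proof}

\section{Conclusion}
Under each of \EF, \EFO, and \EFX, a star with $d+1$ agents can express $d$ knapsack constraints on a set of $k$ items. The W[1]-hardness and the incompressibility of \ICFD for these notions both follow from this fact. By Remark~\ref{R:two}, three is the least number of agents for which \EFO-\ICFD and \EFX-\ICFD are W[1]-hard on stars, unless $\mathsf{FPT}=\mathsf{W[1]}$.

Our construction depends on the agents ranking the leaves differently. It would be interesting to know whether an equally short argument gives hardness for \EFO and \EFX with identical valuations on graphs of small vertex cover number.

\begin{thebibliography}{10}

\bibitem{ALW}
A.~Abboud, K.~Lewi, and R.~Williams.
Losing weight by gaining edges.
In \textit{ESA}, 2014. Numbering follows arXiv:1311.3054.

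\bibitem{AL}
Ajaykrishnan E~S and D.~Lokshtanov.
Beyond exact fairness: Envy-free incomplete connected fair division.
In \textit{FSTTCS}, LIPIcs 360, article 29, 2025. arXiv:2512.22475.

\bibitem{Bilo}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker.
Almost envy-free allocations with connected bundles.
\textit{Games and Economic Behavior}, 131:197--221, 2022.

\bibitem{Bouveret}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi, and D.~Peters.
Fair division of a graph.
In \textit{IJCAI}, 2017. arXiv:1705.10239.

\bibitem{Cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\textit{Parameterized Algorithms}. Springer, 2015.

\bibitem{Deligkas}
A.~Deligkas, E.~Eiben, R.~Ganian, T.~Hamm, and S.~Ordyniak.
The parameterized complexity of connected fair division.
In \textit{IJCAI}, pages 139--145, 2021.

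\bibitem{Dom}
M.~Dom, D.~Lokshtanov, and S.~Saurabh.
Kernelization lower bounds through colors and IDs.
\textit{ACM Transactions on Algorithms}, 11(2), article 13, 2014.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\textit{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{GZ}
H.~Gahlawat and M.~Zehavi.
Parameterized complexity of incomplete connected fair division.
In \textit{FSTTCS}, LIPIcs 284, pages 14:1--14:18, 2023. Numbering and descriptions of proofs follow arXiv:2310.01310.

\bibitem{KS}
A.~Kulik and H.~Shachnai.
There is no EPTAS for two-dimensional knapsack.
\textit{Information Processing Letters}, 110(16):707--710, 2010.

\end{thebibliography}
\end{document}
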